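# BEST LINEAR PREDICTOR WITH AN INEXACT PROPENSITY SCORE: SHARP BIAS AND THE STEKLOV EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the exact worst-case bias of Inverse Probability Weighting (IPW) for a Best Linear Predictor built from $k$ Fourier terms. The ratio of the true to the estimated propensity score is only assumed to vary by a factor of at most $\Gamma$ and to lie within $\delta$ of one in mean square. The pointwise bias, per unit of approximation error, has exact order $\min\{(k\delta^2)^{1/2},(k\delta^2)^{\gamma}\}$, where
$$\gamma=\frac12-\frac{\theta}{\pi},\qquad \tan\theta-\theta=\frac{\pi}{\Gamma-1}.$$
This gives a necessary and sufficient condition for valid pointwise inference with IPW. It also shows that Fourier series regression loses exactly $\gamma$ derivatives when the design density is only bounded above and below. Finally, it solves Steklov's problem for two-sided weights: orthonormal polynomials of degree $n$ for weights $1\le w\le\Gamma$ on the circle have maximal size of exact order $n^\gamma$.

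*Key words and phrases.* inverse probability weighting, series regression, Lebesgue factor, overlap, Steklov problem.

## 1. Introduction

IPW estimates a Best Linear Predictor (BLP) by weighted least squares. When the propensity score $s$ is replaced by an estimate $\widehat s$, the regression function is projected under the wrong weight $w=s/\widehat s$. Chernozhukov and Semenova [7] ask whether this conventional estimator remains usable when the number of regressors $k$ grows and the first step is only accurate in mean square. Their sufficient condition bounds the bias by the product of the first-step error and the approximation error. For the fitted value at a point, this bound carries a further factor $\sqrt k$. The question is how much of that amplification is real.

This paper answers the question for the Fourier dictionary. The product bound is sharp while $k\delta^2\lesssim1$, where $\delta$ is the first-step error. Beyond that range the amplification is $(k\delta^2)^\gamma$, with an explicit exponent $\gamma\in(0,1/2)$ determined by the overlap.

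The same question is a basic one for series regression, where $w$ is the design density. The rates of Newey [15] bound the uniform bias through the norm of the regressors. Belloni, Chernozhukov, Chetverikov and Kato [3] replace that norm by the Lebesgue factor. For densities bounded above and below, this factor is bounded for splines [12] and wavelets [6]. For Fourier series it is of order $\log k$ under the uniform density, while the general bound is $\sqrt k$. Other bias bounds for series estimators use smoothness or approximability of the propensity score [10, 11], which we do not assume. Higher-order corrections for the BLP [5] remove sampling bias, whereas the bias studied here persists in the population.

The closest mathematical work concerns Steklov's conjecture that orthonormal polynomials are bounded when their weight is bounded away from zero. Rakhmanov [16] disproved it. Aptekarev, Denisov and Tulyakov [2] showed that the maximal size is of order $\sqrt n$ for measures bounded only from below. For weights bounded on both sides, Denisov [8] constructed examples of power growth and gave a power upper bound, using an argument of Nazarov; see also [1]. Those exponents do not match. To our knowledge, the exact exponent was not known for any $\Gamma>1$.

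The paper makes three contributions. First, it determines the worst-case bias of IPW up to constants, and with it the exact condition for valid inference. Second, it determines the Lebesgue factor and the pointwise rate of Fourier series regression under the standard density assumption. Third, it determines the two-sided Steklov exponent. The main new tool is Lemma 5.2, which says roughly that a weight with ratio $\Gamma$ cannot shift the phase of an orthogonal polynomial by more than $\pi\gamma$.

The results concern dictionaries in one variable and deterministic $k$. The least favorable weight depends on $k$.

Section 2 gives the model and the estimators. Section 3 states the results for missing response, and Section 4 those for series regression and orthogonal polynomials. Sections 5–7 contain the proofs.

## 2. Set-Up

### 2.1. Model

We observe $N$ independent copies of $(\Delta,x,\Delta y)$, where $\Delta\in\{0,1\}$ is independent of $y$ given $x$. Write
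$$s(x)=\mathrm P(\Delta=1\mid x),\qquad g(x)=\mathbb E[y\mid x],\qquad \epsilon=y-g(x),\qquad n=N\,\mathbb E s(x).$$
The covariate $x$ is uniform on $[-\pi,\pi)$. The symbol $\int$ without limits, and all $L^q$ norms, refer to this probability measure. Functions of $x$ are extended periodically.

Let $k=2m+1\ge5$ and
$$p(x)=(1,\sqrt2\cos x,\sqrt2\sin x,\dots,\sqrt2\cos mx,\sqrt2\sin mx)',$$
so that $\|p(x)\|^2=k$. Let $\mathcal T_m$ be the span of these functions. For a weight $w>0$, let $\Pi_w$ be the orthogonal projection onto $\mathcal T_m$ in $L^2(w)$, and put $\Pi=\Pi_1$.

**Definition 2.1** (BLP). The BLP is $p'\beta=\Pi g$. Its approximation error is $r=g-\Pi g$.

### 2.2. Estimators

The first-step estimates $\widehat s>0$ and $\widehat g$ come from a separate sample and are treated as fixed.

**Definition 2.2** (IPW and Locally Robust Estimator). With $p_i=p(x_i)$, $\widehat g_i=\widehat g(x_i)$ and $\omega_i=\Delta_i/\widehat s(x_i)$, let
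$$\widehat\beta_{IPW}=\Big(\sum_i\omega_ip_ip_i'\Big)^{-1}\sum_i\omega_ip_iy_i,\qquad 
\widehat\beta_{LR}=\Big(\sum_ip_ip_i'\Big)^{-1}\sum_ip_i\{\widehat g_i+\omega_i(y_i-\widehat g_i)\}.$$

Put $w=s/\widehat s$. Replacing sums by expectations, the bias of the fitted BLP is $\Pi_wr$ for IPW. For the Locally Robust Estimator (LRE) it is $\Pi\{(w-1)(g-\widehat g)\}$.

**Assumption 2.1** (First step). For a fixed $\Gamma>1$ and some $\delta\in(0,1]$, the weight $w$ belongs to
$$\mathcal W(\Gamma,\delta)=\{w>0:\ \sup w\le\Gamma\inf w,\ \|w-1\|_2\le\delta\}.$$

Under strong overlap, a first step trimmed to the overlap bounds satisfies this assumption with $\delta$ of the order of its normalized mean square error. Since $\Pi_w$ is unchanged by rescaling $w$, the case $\delta=1$ covers every weight with ratio at most $\Gamma$.

## 3. Worst-Case Theory for IPW and LRE

Define $\theta=\theta(\Gamma)\in(0,\pi/2)$ and $\gamma=\gamma(\Gamma)\in(0,1/2)$ by
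$$\tan\theta-\theta=\frac{\pi}{\Gamma-1},\qquad \gamma=\frac12-\frac\theta\pi. \tag{3.1}$$
The function $\gamma$ is smooth and increasing. As $\Gamma\downarrow1$, $\gamma\sim(\Gamma-1)/\pi^2$. As $\Gamma\to\infty$, $1/2-\gamma\sim\{3/(\pi^2\Gamma)\}^{1/3}$. Put
$$\Lambda(k,\delta)=\min\{(k\delta^2)^{1/2},(k\delta^2)^\gamma\}.$$

**Theorem 3.1** (Sharp bias of IPW). *For all odd $k\ge5$ and all $\delta\in(0,1]$,*
$$\sup\big\{\|\Pi_wr\|_\infty:\ w\in\mathcal W(\Gamma,\delta),\ \Pi r=0,\ \|r\|_\infty\le1\big\}\asymp\Lambda(k,\delta),$$
*with constants depending only on $\Gamma$. The lower bound is attained by $r(x)=\cos((m+1)x)$ and an even weight.*

This is the main result. By translation, the same order holds for the bias at any prescribed point.

The theorem also holds when $s$, $\widehat s$ and $g$ depend on further controls of any dimension. The upper bound then follows from (6.1), applied with the weight $\mathbb E[w\mid x]$ and $u=\mathbb E[\,|w-1|\mid x]$.

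**Proposition 3.1** (Bias of LRE). *Under Assumption 2.1,*
$$\|\Pi\{(w-1)(g-\widehat g)\}\|_\infty\lesssim\|g-\widehat g\|_\infty\log(1+\sqrt k\,\delta).$$

Thus local robustness replaces a power by a logarithm. The power arises because IPW also places the erroneous weights in the Gram matrix.

**Assumption 3.1** (Sampling). Uniformly in $x$ and $N$, $s(x)\asymp n/N$, $\mathbb E[\epsilon^2\mid x]\gtrsim1$ and $\mathbb E[|\epsilon|^3\mid x]\lesssim1$. Moreover, $k\to\infty$ and $k\log k/n\to0$.

The propensity score may vanish as $N$ grows.

**Theorem 3.2** (Exact condition for inference). *Let Assumptions 2.1 and 3.1 hold, and let $\|r\|_\infty\le\bar r$, where $\sqrt k\,\bar r\to0$. Fix $x_0$. Then*
$$\frac{p(x_0)'(\widehat\beta_{IPW}-\beta)-\Pi_wr(x_0)}{\sigma_n}\to_dN(0,1), \tag{3.2}$$
*where $\sigma_n\asymp\sqrt{k/n}$ is defined in (7.1). The statistic $p(x_0)'(\widehat\beta_{IPW}-\beta)/\sigma_n$ is asymptotically standard normal along every such sequence $(w,r)$ if and only if*
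$$\sqrt{n/k}\;\bar r\,\Lambda(k,\delta)\to0. \tag{3.3}$$

For $k\delta^2\le1$, condition (3.3) reads $\sqrt n\,\delta\,\bar r\to0$. When $n\asymp N$, this is the small misspecification assumption of [7], which therefore cannot be weakened in this range. For $k\delta^2>1$, the permissible approximation error is larger by the factor $(k\delta^2)^{\theta/\pi}$, and by no more.

## 4. Worst-Case Theory for Series Regression and Orthogonal Polynomials

### 4.1. Series regression

Let $L_k(w)$ be the norm of $\Pi_w$ as an operator on $L^\infty$.

**Theorem 4.1** (Lebesgue factor).
$$\sup_{1\le w\le\Gamma}L_k(w)\asymp k^\gamma.$$
*The same holds for cosine series on $[0,\pi]$, and for algebraic polynomials on $[-1,1]$ under the weights $w(x)/\sqrt{1-x^2}$.*

**Corollary 4.1** (Exact rate of least squares). *Let Assumption 3.1 hold, with $n/N\le1/\Gamma$. Let $g$ range over a periodic Hölder ball of order $\nu>1/2$, and let $s$ range over propensity scores with $\sup s\le\Gamma\inf s$. The worst-case error in estimating $g(x_0)$ by least squares on the complete observations has exact order*
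$$\sqrt{k/n}+k^{\gamma-\nu}.$$
*That is, the error divided by this quantity is $O_P(1)$ along every admissible sequence, and is not $o_P(1)$ along some. The best choice of $k$ gives the rate*
$$n^{-(\nu-\gamma)/\{2(\nu-\gamma)+1\}}.$$

The complete observations have design density proportional to $s$. Hence, for every $\Gamma>1$, the usual density assumption does not give Fourier least squares the optimal rate $n^{-\nu/(2\nu+1)}$ of Stone [18]. Table 1 shows the size of the loss.

| $\Gamma$ | $\downarrow1$ | 2 | 10 | 100 | $\uparrow\infty$ |
|---|---|---|---|---|---|
| $\gamma$ | 0 | 0.070 | 0.216 | 0.359 | 0.5 |
| Rate exponent for $\nu=1$ | 0.333 | 0.325 | 0.305 | 0.281 | 0.25 |

Table 1. Derivatives lost and the resulting rate.

### 4.2. Orthogonal polynomials

Let $\varphi_j(\cdot\,;w)$ be the orthonormal polynomial of degree $j$ on the unit circle for the weight $w$.

**Corollary 4.2** (Two-sided Steklov problem). *For all $j\ge1$,*
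$$\sup_{1\le w\le\Gamma}\ \max_{|\zeta|=1}|\varphi_j(\zeta;w)|\asymp j^{\gamma}.$$

## 5. Appendix

### 5.1. Notation

In Sections 5 and 6, implied constants depend only on $\Gamma$. We identify a real angle $y$ with $\zeta=e^{iy}$. For $|z|<1$, the symbols $\mathbb E_z$ and $\mathrm P_z$ denote expectation and probability under the Poisson density $(1-|z|^2)/|\zeta-z|^2$. We write $T_-=\max(-T,0)$.

Let $\mathcal F_j$ be the space of real trigonometric sums with frequencies $-j/2,-j/2+1,\dots,j/2$. For $U\in\mathcal F_k$, the formula $U^\#(e^{iy})=e^{iky/2}U(y)$ defines a polynomial of degree at most $k$. A nonzero $U\in\mathcal F_k$ therefore has at most $k$ zeros modulo $2\pi$.

Given $|z|<1$, put
$$Q(\zeta)=1-(\bar z\zeta)^k,\qquad D=|Q|^2\ \text{ on the circle}.$$
The polynomial $\zeta^kD=Q(\zeta)(\zeta^k-z^k)$ vanishes at $z$.

### 5.2. Tools

We use three classical inequalities [4, 9].

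- *Bernstein:* $\|f'\|_\infty\le j\|f\|_\infty$ for $f\in\mathcal T_j$.
- *Bohr:* if all frequencies of a finite exponential sum $f$ have modulus at least $\lambda>0$, then its antiderivative $\mathcal If$ with the same frequencies satisfies $\|\mathcal If\|_\infty\le\frac{\pi}{2\lambda}\|f\|_\infty$.
- *Jackson:* convolution with a suitable kernel in $\mathcal T_m$ approximates $f$ in $L^q$, for $q\in\{1,\infty\}$, within a constant multiple of $\sup_{|t|\le1/m}\|f(\cdot+t)-f\|_q$. A function in a Hölder ball of order $\nu$ has uniform distance $O(m^{-\nu})$ from $\mathcal T_m$.

The first lemma compares a function whose negative lobes have equal depth with a shifted cosine. The transform $M$ in its proof is modeled on the comb maps of Marchenko and Ostrovskii [14].

**Lemma 5.1** (Lobes of equal depth). *Fix $|z|<1$. Let $V\in\mathcal T_k$ be such that the polynomial $\zeta^kV$ does not vanish at $z$, and put $T=V/D$. Suppose that $\min T=-h<0$, and that $T$ takes each value in $(-h,0)$ at $2k$ distinct points of the circle. Put $\vartheta=\pi\mathrm P_z(T<0)$. Then, for some $A>0$,*
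$$\mathbb E_zT\ge A\cos\vartheta,\qquad \mathbb E_zT_-\le\frac A\pi(\sin\vartheta-\vartheta\cos\vartheta).$$

*Proof.* Let $A=2|(\zeta^kV)(z)|/|Q(z)|^2$. The polynomial $\zeta^k(V-tD)$ has degree at most $2k$, and its value at $z$ does not depend on $t\in\mathbb C$. Also $\mathbb E_z\log D=\log|Q(z)|^2$. By subharmonicity,
$$\mathbb E_z\log|T-t|\ge\log(A/2). \tag{5.1}$$
Equality holds for $t\in(-h,0)$, because all zeros of the polynomial then lie on the circle.

For $\operatorname{Im}t>0$ define
$$Z(t)=\frac2A\exp\{\mathbb E_z\log(T-t)\},\qquad M(t)=-\frac12\Big(Z(t)+\frac1{Z(t)}\Big).$$
We have $\arg Z\in(-\pi,0)$, and $|Z|\ge1$ by (5.1). Hence $\operatorname{Im}M\ge0$. At infinity,
$$M(t)=(t-\mathbb E_zT)/A+O(1/|t|).$$

Since $T$ is real-analytic and nonconstant, its distribution function is Hölder continuous. So $Z$ extends continuously to the real axis, where its argument is $-\phi(t)$ with $\phi(t)=\pi\mathrm P_z(T<t)$. Thus $M$ is real on $(-\infty,-h]$, and $M=-\cos\phi$ on $[-h,0]$.

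The Nevanlinna representation and Stieltjes inversion give a finite positive measure $\mu$ on $[0,\infty)$ such that
$$M(t)-\frac{t-\mathbb E_zT}{A}=\int_{[0,\infty)}\frac{\mu(du)}{u-t}.$$
The left side is therefore nonnegative and nondecreasing on $(-\infty,0]$. Nonnegativity at $t=0$ is the first claim. Monotonicity gives
$$-t\le A\{\cos\phi(t)-\cos\vartheta\},\qquad -h\le t\le0.$$
Under $\mathrm P_z$, the variable $\phi(T)$ is uniform on $[0,\pi]$. Integrating the last inequality over $\{T<0\}$ gives the second claim. ∎

The next lemma concerns the analytic function whose real part is the Poisson integral of a squared orthogonal polynomial. Such functions were studied by Khrushchev [13]. The new point is the bound on the argument.

**Lemma 5.2** (Sector bound). *Let $0<\inf w$ and $\sup w\le\Gamma\inf w$. Let $C\in\mathcal F_k$ be nonzero and orthogonal to $\mathcal F_{k-2}$ in $L^2(w)$. There is an analytic function $G$ on the unit disc such that $\operatorname{Re}G(z)=\mathbb E_z[C^2w]$ and*
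$$|\arg G(z)|\le\pi\gamma(\Gamma_z),\qquad \Gamma_z=\Gamma\Big(\frac{1+|z|^k}{1-|z|^k}\Big)^2. \tag{5.2}$$
*If also $w\asymp1$, $\|w-1\|_2\le\delta$ and $|z|^k\le1/2$, then*
$$|\arg G(z)|\lesssim\delta(1-|z|)^{-1/2}+|z|^k. \tag{5.3}$$

*Proof.* **Step 1. Construction of $G$.** Since $C(y+2\pi)=-C(y)$, the number of sign changes of $C$ modulo $2\pi$ is odd. Suppose it is at most $k-2$. The product of $\sin((y-y_j)/2)$ over the sign changes $y_j$ then lies in $\mathcal F_{k-2}$ and is not orthogonal to $C$, a contradiction.

Hence $C$ has $k$ simple zeros $y_1<\dots<y_k<y_{k+1}=y_1+2\pi$, and $C^\#$ has no zeros in the open disc. We extend all indices periodically.

The function $Cw$ has no frequencies of modulus below $k/2$. Therefore $Cw=2\operatorname{Re}(e^{iky/2}I)$ for some $I$ in the Hardy space $H^2$. For every $U\in\mathcal F_k$ we get $CUw=2\operatorname{Re}(U^\#I)$. With $G=2C^\#I$, this yields
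$$\mathbb E_z[CUw]=\operatorname{Re}\Big(G(z)\frac{U^\#(z)}{C^\#(z)}\Big). \tag{5.4}$$
Taking $U=C$ identifies $\operatorname{Re}G$.

**Step 2. A companion with lobes of equal depth.** Fix $z$, and let $\tau=\pm\theta(\Gamma_z)$. To prove (5.2), it suffices to show that $\operatorname{Re}(e^{i\tau}G(z))\ge0$ for both signs. Suppose that this number is negative, and let
$$\mathcal U=\{U\in\mathcal F_k:\ U^\#(z)=e^{i\tau}C^\#(z)\}.$$
This affine space contains $C\cdot\{a+b\cot((y-y_1)/2)\}$ for suitable real $a,b$. Indeed, the cotangent equals $i(\zeta+e^{iy_1})/(\zeta-e^{iy_1})$, which is not real at $\zeta=z$.

By (5.4), $\mathbb E_z[CUw]$ has the same negative value for all $U\in\mathcal U$. So the depth $h(U)=\max(-CU/D)$ is positive. Its sublevel sets in $\mathcal U$ are bounded, because
$$\mathbb E_z[|CU|w]=\mathbb E_z[CUw]+2\mathbb E_z[(CU)_-w].$$
Choose $U\in\mathcal U$ of minimal depth $h$, and put $T=CU/D$.

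We claim that $T$ attains $-h$ in every interval $(y_j,y_{j+1})$. This is Chebyshev's alternation argument. If the claim fails on $(y_1,y_2)$, say, put
$$U_1(y)=\frac{|e^{iy}-z|^2\,C(y)}{\sin((y-y_1)/2)\sin((y-y_2)/2)}.$$
Then $U_1\in\mathcal F_k$ and $U_1^\#(z)=0$. Moreover $CU_1>0$ at every minimum point of $T$. For small $\varepsilon>0$, the function $U+\varepsilon U_1\in\mathcal U$ has smaller depth, a contradiction.

So there are points $v_j\in(y_j,y_{j+1})$ with $T(v_j)=-h$. Since $T(y_j)=0$, each value in $(-h,0)$ is taken $2k$ times. Also $(\zeta^kCU)(z)=e^{i\tau}C^\#(z)^2\neq0$. Thus Lemma 5.1 applies.

**Step 3. The size of the negative set.** The signs of $U(v_j)$ alternate. Hence $U$ has exactly one zero $u_j$ in each interval $(v_j,v_{j+1})$, and
$$\frac UC=c\prod_{j=1}^k\frac{\sin((y-u_j)/2)}{\sin((y-y_j)/2)}.$$
The $j$th factor is negative exactly on the arc $(y_j,u_j)$. The point $v_1$ lies in just one of these arcs, and $U/C$ is negative there. So $c>0$.

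As a function of $\zeta$, the $j$th factor is a Möbius map, real on the circle, with value $e^{i(u_j-y_j)/2}$ at $0$. It therefore maps the disc onto the upper half-plane. Its argument at $z$ is $\pi\mathrm P_z((y_j,u_j))$. Put
$$\Omega=\sum_{j=1}^k\mathrm P_z((y_j,u_j)),\qquad\Omega'=\sum_{j=1}^k\mathrm P_z((u_{j-1},y_{j+1})).$$
Both sums are positive, $\Omega+\Omega'=2$, and $\pi\Omega\equiv\tau\pmod{2\pi}$. Consequently $\min(\Omega,\Omega')=|\tau|/\pi$.

The set $\{T<0\}$ is the union of the arcs $(y_j,u_j)\cap(u_{j-1},y_{j+1})$. Hence
$$\vartheta=\pi\mathrm P_z(T<0)\le|\tau|=\theta(\Gamma_z).$$

**Step 4. Proof of (5.2).** The weight $wD$ has ratio at most $\Gamma_z$. By Lemma 5.1 and (3.1),
$$\frac{\mathbb E_z[CUw]}{\inf(wD)}\ge\mathbb E_zT-(\Gamma_z-1)\mathbb E_zT_-\ge A\cos\vartheta\Big\{1-\frac{\Gamma_z-1}{\pi}(\tan\vartheta-\vartheta)\Big\}\ge0.$$
This contradicts the supposition in Step 2.

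**Step 5. Proof of (5.3).** Now take $a=iC^\#(z)/Q(z)$ and $U=2\operatorname{Re}(aQe^{-iky/2})$. Then $U^\#=aQ+\bar a(\zeta^k-z^k)$, so (5.4) gives $\mathbb E_z[CUw]=-\operatorname{Im}G(z)$. On the other hand,
$$\mathbb E_z[CU/D]=2\operatorname{Re}\,\mathbb E_z[\bar aC^\#/Q]=2\operatorname{Re}(-i|a|^2)=0.$$
Since $\|U\|_\infty\lesssim|C^\#(z)|\le(\mathbb E_zC^2)^{1/2}$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Im}G(z)|\lesssim\operatorname{Re}G(z)\,\{\mathbb E_z(w-1/D)^2\}^{1/2}.$$
The Poisson density is at most $2/(1-|z|)$, and $|1-1/D|\lesssim|z|^k$. This proves (5.3). ∎

## 6. Proof of Theorem 3.1

### 6.1. Upper bound

If $\delta\le1/2$, every $w\in\mathcal W(\Gamma,\delta)$ satisfies $w\asymp1$. If $\delta>1/2$, rescale $w$ to have supremum one and replace $\delta$ by $1$. By translation, it suffices to bound the bias at $0$.

Let $\Sigma_w=\int pp'w$ and $K(y)=p(0)'\Sigma_w^{-1}p(y)$. Then $\Pi_wf(0)=\int Kfw$, $\|K\|_2\asymp\sqrt k$ and $\|K\|_\infty\lesssim k$. Since $\Pi r=0$,
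$$\Pi_wr(0)=\int K(w-1)r.$$
It is therefore enough to prove that
$$\int|K|u\lesssim\Lambda(k,\delta)\qquad\text{whenever }0\le u\lesssim1\text{ and }\|u\|_2\le\delta. \tag{6.1}$$
For $k\delta^2\le4$, this is the Cauchy–Schwarz inequality. Assume that $k\delta^2>4$.

**Step 1. The smallest scale.** Put $C(y)=K(y)\sin(y/2)\in\mathcal F_k$. For $f\in\mathcal F_{k-2}$, the function $f(y)\sin(y/2)$ lies in $\mathcal T_m$ and vanishes at $0$. Thus $\int Cfw=0$, and Lemma 5.2 provides $G$.

At $\rho=1-4/k$, the Poisson density is at most $(1-\rho^2)/\{4\rho\sin^2(y/2)\}$. Hence
$$\operatorname{Re}G(\rho)\lesssim k^{-1}\int K^2w\lesssim1.$$
Since $\rho^k\le e^{-4}$, (5.2) keeps $|\arg G(\rho)|$ away from $\pi/2$. So $|G(1-4/k)|\lesssim1$.

**Step 2. Growth across scales.** If $f$ is analytic and $|\operatorname{Im}f|\le b$ on the disc of radius $R$, the Schwarz–Pick lemma gives
$$|f'(z)|\le\frac{4b}{\pi}\frac{R}{R^2-|z|^2}.$$
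Let $4/k\le t\le1$. Apply this to $f=\log G$ with $R=1-\sqrt{t/k}$. By (5.2), we may take $b=\pi\gamma+O(e^{-\sqrt{kt}})$. Since $R-(1-t)=t\{1-(kt)^{-1/2}\}$ and $2R/(R+1-t)\le1+2t$, we obtain
$$|(\log G)'(1-t)|\le\frac{2\gamma}t+O(1+k^{-1/2}t^{-3/2}). \tag{6.2}$$
Next apply the same inequality on the disc with center $1-t$ and radius $t/2$, using (5.3). This gives
$$|(\log G)'(1-t)|\lesssim\delta t^{-3/2}+t^{-1}e^{-kt/2}\lesssim\delta t^{-3/2}. \tag{6.3}$$
Integrate (6.2) from $4/k$ to $\min(t,\delta^2)$, and (6.3) over the remaining range. All terms other than $2\gamma/t$ have bounded integrals. Therefore
$$|G(1-t)|\lesssim\{k\min(t,\delta^2)\}^{2\gamma}. \tag{6.4}$$

**Step 3. Summation.** For $t=2^{-j}\in[4/k,1]$, let $S_t=\{\pi t/2<|y|\le\pi t\}$. On $S_t$, we have $|K|\lesssim|C|/t$, and the Poisson density at $1-t$ is $\gtrsim1/t$. Hence
$$\int_{S_t}K^2\lesssim t^{-1}|G(1-t)|,\qquad\int_{S_t}u^2\lesssim\min(t,\delta^2).$$
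By (6.4),
$$\int_{S_t}|K|u\lesssim\{k\min(t,\delta^2)\}^\gamma\min(1,\delta t^{-1/2}).$$
These bounds decrease geometrically on both sides of $t=\delta^2$, so their sum is $O((k\delta^2)^\gamma)$. The remaining interval has length $O(1/k)$ and contributes $O(1)$. This proves (6.1). ∎

### 6.2. Lower bound

Throughout, $r(x)=\cos((m+1)x)$. We construct a weight that turns a nearly low-frequency function into a high-frequency one. The test function has a power singularity of the Fisher–Hartwig type, familiar from Toeplitz theory and also used in [1].

**Step 1. A weight with the maximal phase shift.** Let $W$ have period $\pi$, with $W=\Gamma$ on $(0,\theta)$ and $W=1$ on $[\theta,\pi]$. By (3.1),
$$\frac1\pi\int_0^{2\pi}W\sin^2t\,dt=\frac{\sin^2\theta\tan\theta}{\tan\theta-\theta},\qquad\frac1\pi\int_0^{2\pi}W\sin t\cos t\,dt=\frac{\sin^2\theta}{\tan\theta-\theta}.$$
Put $\kappa=\sin\theta\tan\theta/(\tan\theta-\theta)$. Then
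$$\kappa^{-1}W(t)\sin t=\sin(t+\pi\gamma)+R(t), \tag{6.5}$$
where $R$ is bounded and has only odd frequencies of modulus at least $3$. The first integral equals $\kappa\sin\theta$ and is at least $1$. Thus
$$1\le\kappa\le\frac{\kappa}{\cos\pi\gamma}=1+\frac{(\Gamma-1)\theta}{\pi}\le\Gamma. \tag{6.6}$$

Smaller shifts are obtained by mixing $W$ with a constant. For $\psi\in[0,\pi\gamma]$, let
$$\lambda_1=\frac{\sin\psi}{\sin\pi\gamma},\qquad\lambda_0=\frac{\sin(\pi\gamma-\psi)}{\sin\pi\gamma},\qquad W_\psi=\frac{\lambda_1W}{\kappa}+\lambda_0.$$
The addition formula for the sine gives $1-\lambda_1\le\lambda_0\le(1-\lambda_1)/\cos\pi\gamma$. Together with (6.5) and (6.6), this yields
$$1\le\kappa W_\psi\le\Gamma,\qquad|W_\psi-1|\lesssim\psi,\qquad W_\psi(t)\sin t=\sin(t+\psi)+\lambda_1R(t). \tag{6.7}$$

**Step 2. Test functions and the weight.** Fix $\ell\in(0,1]$, and define on the disc
$$H(\zeta)=\Big(\frac{1-\zeta}{1-(1-\ell)\zeta}\Big)^\gamma,\qquad B(\zeta)=\frac{H(\zeta)}{1-\zeta}.$$
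Then $B$ belongs to the Hardy space $H^1$, and $B(0)=1$. For $\zeta=e^{ix}$ with $0<|x|\le\pi$,
$$|B|\lesssim\ell^{-\gamma}|x|^{\gamma-1},\qquad|\partial_x\log B|+|\partial_x\log H|\lesssim|x|^{-1}. \tag{6.8}$$
These bounds follow from $|1-(1-\ell)\zeta|\ge\max(\ell,|1-\zeta|/2)$. The argument of $H$ is the odd function
$$\chi(x)=-\gamma\arctan\frac{\ell\cot(x/2)}{2-\ell}.$$
On $(-\pi,0)$ it satisfies $0\le2\chi\le\pi\gamma$ and $\chi\lesssim\min(1,\ell/|x|)$.

Define the even functions
$$q=\operatorname{Re}(\zeta^m\bar B)=\frac{|H|\sin(kx/2-\chi)}{2\sin(x/2)},\qquad
q^+=-\operatorname{Re}(\zeta^{m+1}B)=\frac{|H|\sin(kx/2+\chi)}{2\sin(x/2)}.$$
On $(-\pi,0)$ put
$$w(x)=W_{2\chi(x)}(kx/2-\chi(x)),$$
and extend $w$ evenly. By (6.7), $w$ has ratio at most $\Gamma$, and $\|w-1\|_2^2\lesssim\ell$. On $(-\pi,0)$ we also have
$$wq-q^+=a(x)R(kx/2-\chi(x)),\qquad a=\frac{\lambda_1|H|}{2\sin(x/2)},$$
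where $\lambda_1$ is evaluated at $\psi=2\chi(x)$. By (6.8),
$$|a|\lesssim\ell^{-\gamma}|x|^{\gamma-1},\qquad|a'|+|a\chi'|\lesssim\ell^{-\gamma}|x|^{\gamma-2}. \tag{6.9}$$

**Step 3. Two integrals.** Let $\Phi=r-\Pi_wr$. This is an even element of $\mathcal T_{m+1}$, orthogonal to $\mathcal T_m$ in $L^2(w)$. The polynomial $\zeta^{m+1}\Phi$ equals $1/2$ at $0$, so
$$\int\Phi q^+=-1/2. \tag{6.10}$$

By (6.8), the $L^1$ modulus of continuity of $B$ at $1/m$ is $O((k\ell)^{-\gamma})$. Jackson's inequality gives a polynomial $B_m$ in $\zeta$, of degree at most $m$, with $\|B-B_m\|_1\lesssim(k\ell)^{-\gamma}$. Since $\operatorname{Re}(\zeta^m\bar B_m)\in\mathcal T_m$,
$$\Big|\int\Phi wq\Big|\lesssim(k\ell)^{-\gamma}\|\Phi\|_\infty. \tag{6.11}$$

**Step 4. The higher harmonics.** We show that
$$\Big|\int_{-\pi}^0\Phi(x)a(x)R(kx/2-\chi(x))\,dx\Big|\lesssim(k\ell)^{-\gamma}\|\Phi\|_\infty. \tag{6.12}$$
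The interval $(-1/k,0)$ satisfies this bound by (6.9).

On the remaining interval, it suffices to prove a uniform bound for the Fejér means of $R$. They are bounded by $\|R\|_\infty$ and converge away from the jumps of $R$. The phase is real-analytic and nonconstant, so dominated convergence applies. We may therefore assume that $R$ is a trigonometric polynomial with frequencies of modulus at least $3$.

For real $c$, define
$$F(x,c)=\mathcal I[\Phi(\cdot)R(k\cdot/2+c)](x).$$
All frequencies inside the brackets have modulus at least $3k/2-(m+1)=k-1/2$. Integration by parts gives
$$\partial_cF=\frac2k\Big\{\Phi(x)R(kx/2+c)-\mathcal I[\Phi'(\cdot)R(k\cdot/2+c)](x)\Big\}.$$
By the inequalities of Bohr and Bernstein, $|F|+|\partial_cF|\lesssim\|\Phi\|_\infty/k$. Moreover,
$$\Phi(x)R(kx/2-\chi(x))=\frac d{dx}F(x,-\chi(x))+\chi'(x)\,\partial_cF(x,-\chi(x)).$$
Multiply by $a$ and integrate by parts on $J=(-\pi,-1/k)$. The modulus of the result is at most a constant multiple of
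$$\frac{\|\Phi\|_\infty}k\Big\{\sup_J|a|+\int_J(|a'|+|a\chi'|)\,dx\Big\}\lesssim(k\ell)^{-\gamma}\|\Phi\|_\infty.$$
This proves (6.12).

**Step 5. Conclusion.** Equations (6.10)–(6.12) and evenness give $\|\Phi\|_\infty\gtrsim(k\ell)^\gamma$. Take $\ell=c_0\delta^2$, with $c_0$ small enough that $w\in\mathcal W(\Gamma,\delta)$. Then
$$\|\Pi_wr\|_\infty\ge\|\Phi\|_\infty-1\gtrsim(k\delta^2)^\gamma$$
whenever $k\delta^2$ exceeds a sufficiently large constant $C_0$.

For $k\delta^2\le C_0$, let $K_1(x)=p(0)'p(x)$ and take instead
$$w=1+\varepsilon rK_1/k,\qquad\varepsilon=c_1\min(1,\sqrt k\,\delta).$$
For small $c_1$, this even weight belongs to $\mathcal W(\Gamma,\delta)$. The identity $\Pi(wK)=K_1$ gives $\|K-K_1\|_2\lesssim\varepsilon\sqrt k$. Also $\int K_1^2r^2=k/2$. Thus, for small $c_1$,
$$\Pi_wr(0)=\frac\varepsilon k\int KK_1r^2=\frac\varepsilon2+O(\varepsilon^2)\gtrsim\Lambda(k,\delta).\qquad∎$$

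## 7. Proofs of the Remaining Results

*Proof of Proposition 3.1.* After a translation, the bias at any point is at most $\|g-\widehat g\|_\infty\int|K_1||w-1|$. The integral is at most $\sqrt k\,\delta$.

If $k\delta^2>1$, use $|K_1(y)|\lesssim\min(k,1/|y|)$ and $w\le2\Gamma$. The set $|y|\le\delta^2$ contributes $O(1+\log(k\delta^2))$. Its complement contributes $O(1)$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.2.* IPW is invariant to the scale of $\widehat s$, so assume that $w\asymp1$. Then $\omega_i\lesssim N/n$. Write $\mathbb E_N$ for the sample mean, $p_0=p(x_0)$ and $\widehat\Sigma=\mathbb E_N[\omega pp']$.

The matrices $\omega_ip_ip_i'$ are positive semidefinite, have norm $O(kN/n)$, and have mean $\Sigma_w$ of norm $O(1)$. Rudelson's law of large numbers [3, 17] gives
$$\|\widehat\Sigma-\Sigma_w\|=O_P(\sqrt{k\log k/n})=o_P(1).$$

Let $p'\beta_w=\Pi_wg$ and $r_w=r-\Pi_wr$. Then $\|r_w\|_2\lesssim\bar r$ and $\|r_w\|_\infty\lesssim\sqrt k\,\bar r\to0$. We have
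$$p_0'(\widehat\beta_{IPW}-\beta_w)=p_0'\widehat\Sigma^{-1}\mathbb E_N[\omega p(\epsilon+r_w)].$$
The leading term $p_0'\Sigma_w^{-1}\mathbb E_N[\omega p\epsilon]$ has mean zero and variance
$$\sigma_n^2=N^{-1}\mathbb E[(p_0'\Sigma_w^{-1}p)^2w^2\epsilon^2/s]\asymp k/n. \tag{7.1}$$
The sum of the third absolute moments of its summands is $O(k^2/n^2)=o(\sigma_n^3)$. Lyapunov's theorem applies.

The other three terms are $o_P(\sqrt{k/n})$:

- The term $p_0'\Sigma_w^{-1}\mathbb E_N[\omega pr_w]$ has mean zero and variance $O(\|r_w\|_\infty^2k/n)$.
- Given all $(x_i,\Delta_i)$, the term $p_0'(\widehat\Sigma^{-1}-\Sigma_w^{-1})\mathbb E_N[\omega p\epsilon]$ has mean zero and variance $o_P(k/n)$.
- Since $\|\mathbb E_N[\omega pr_w]\|=O_P(\bar r\sqrt{k/n})$, the term $p_0'(\widehat\Sigma^{-1}-\Sigma_w^{-1})\mathbb E_N[\omega pr_w]$ is $o_P(\sqrt k\,\bar r\sqrt{k/n})$.

As $p_0'(\beta_w-\beta)=\Pi_wr(x_0)$, this proves (3.2). The statistic centered at $\beta$ is therefore asymptotically standard normal exactly when $\Pi_wr(x_0)/\sigma_n\to0$. By Theorem 3.1 and translation, this holds along all admissible sequences exactly when (3.3) holds. ∎

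*Proof of Theorem 4.1.* Rescale $w$ to have supremum one. The upper bound is (6.1) with $\delta=1$ and $u=w$. The lower bound is Theorem 3.1 with $\delta=1$.

For even $w$, the projection $\Pi_w$ preserves even functions. The extremal weight and residual are even, so both bounds hold for cosine series. The substitution $x\mapsto\cos x$ gives the polynomial case. ∎

*Proof of Corollary 4.1.* Least squares on the complete observations is IPW with constant $\widehat s$, so $w\propto s$. Jackson's inequality gives $\|r\|_\infty\lesssim k^{-\nu}\log k$, and (3.2) applies. It follows that the error is $(\Pi_wg-g)(x_0)$ plus an asymptotically normal term with scale $\sigma_n$.

By Theorem 4.1 and Jackson's inequality, the first term is $O(k^{\gamma-\nu})$. Section 6.2 shows that this order is attained by a translate of $g=ck^{-\nu}\cos((m+1)x)$, which lies in the Hölder ball for small $c$. The corresponding propensity score is $s=(n/N)w/\int w\le1$. Balancing the two terms gives $k\asymp n^{1/\{2(\nu-\gamma)+1\}}$. ∎

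*Proof of Corollary 4.2.* Let $\Psi_j$ be the monic orthogonal polynomial. Its minimality gives $1\le\int|\Psi_j|^2w\le\Gamma$, so $|\Psi_j|\asymp|\varphi_j|$.

For $j=2m+1$,
$$e^{-imx}\Psi_j(e^{ix})=(I-\Pi_w)e^{i(m+1)x}.$$
Theorem 4.1 gives the upper bound. The real part of this function is the function $\Phi$ of Section 6.2, which gives the lower bound.

The Szegő recursion implies $|\Psi_{j+1}|\le2|\Psi_j|$ on the circle. Applying it to neighboring degrees transfers both bounds to even $j$. The finitely many degrees below $5$ are covered by $1\le\|\Psi_j\|_\infty\le2^j$. ∎

## References

[1] M. Alexis, A. Aptekarev, and S. Denisov. *Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials.* International Mathematics Research Notices, 2022.

[2] A. Aptekarev, S. Denisov, and D. Tulyakov. *On a problem by Steklov.* Journal of the American Mathematical Society 29, 2016.

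[3] A. Belloni, V. Chernozhukov, D. Chetverikov, and K. Kato. *Some new asymptotic theory for least squares series: pointwise and uniform results.* Journal of Econometrics 186, 2015.

[4] H. Bohr. *Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms.* Prace Matematyczno-Fizyczne 43, 1935.

[5] W. Chang and A. K. Kuchibhotla. *Sharp debiasing for smooth functional estimation in Banach spaces.* arXiv:2604.01470, 2026.

[6] X. Chen and T. Christensen. *Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions.* Journal of Econometrics 188, 2015.

[7] V. Chernozhukov and V. Semenova. *Best linear predictor with missing response: locally robust approach.* Working paper, 2017.

[8] S. Denisov. *The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$.* Sbornik: Mathematics 209, 2018.

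[9] R. DeVore and G. Lorentz. *Constructive Approximation.* Springer, 1993.

[10] F. Han and P. Ding. *Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect.* arXiv:2609.38692, 2026.

[11] K. Hirano, G. Imbens, and G. Ridder. *Efficient estimation of average treatment effects using the estimated propensity score.* Econometrica 71, 2003.

[12] J. Z. Huang. *Local asymptotics for polynomial spline regression.* Annals of Statistics 31, 2003.

[13] S. Khrushchev. *Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$.* Journal of Approximation Theory 108, 2001.

[14] V. Marchenko and I. Ostrovskii. *A characterization of the spectrum of Hill's operator.* Mathematics of the USSR-Sbornik 26, 1975.

[15] W. Newey. *Convergence rates and asymptotic normality for series estimators.* Journal of Econometrics 79, 1997.

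[16] E. Rakhmanov. *On Steklov's conjecture in the theory of orthogonal polynomials.* Matematicheskii Sbornik 108, 1979.

[17] M. Rudelson. *Random vectors in the isotropic position.* Journal of Functional Analysis 164, 1999.

[18] C. Stone. *Optimal rates of convergence for nonparametric estimators.* Annals of Statistics 8, 1980.
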